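# Instance-Optimal Sampling from Sorted Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact sampling from sorted probabilities $p_1\ge\dots\ge p_n$, both of a subset that contains each $i$ independently with probability $p_i$ and of a single index with probability proportional to $p_i$. Bringmann and Panagiotou determined the worst-case trade-off between preprocessing and query time for these problems. We determine the trade-off on each individual input. For subset sampling we give a data structure with the following guarantee: if any data structure reads $a$ entries of an input during preprocessing and then samples from it in expected time $q$, then ours needs $\mathcal O(a)$ preprocessing time and $\mathcal O(q)$ expected query time on that input. The same holds for proportional sampling with an additional $\mathcal O(\log\log n)$ preprocessing time, which is unavoidable.

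## 1 Introduction

A simulation often draws many samples from one long list of probabilities. If the list is sorted, exact samples can be produced after reading only a small part of it. How small this part can be is known for the hardest lists of each length. In this work we answer the question for every list, and give algorithms that attain the answer with no further knowledge of the list.

As in [2, 3], we work on a RealRAM, where each of the following takes constant time:

- reading an input entry or accessing a memory cell;
- drawing a uniform real number from $[0,1]$;
- arithmetic, comparison, rounding, $\exp$ and $\log$ on real numbers.

We write $[n]=\{1,\dots,n\}$ and assume $n\ge4$. The logarithm $\log$ is binary and $\ln$ is natural. The input is $\mathbf p=(p_1,\dots,p_n)$ with $p_1\ge\dots\ge p_n\ge0$, and $\mu=\sum_i p_i$.

A *data structure* consists of a preprocessing algorithm, which computes data $D$ from $\mathbf p$, and a query algorithm, which has read access to $\mathbf p$ and $D$. For every valid input and almost every outcome of the preprocessing, a query must return a correctly distributed sample. Each entry read and each index output costs a unit of time, and every query costs at least one unit. Our own preprocessing algorithms are deterministic, and their time bounds hold in the worst case.

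### 1.1 Subset Sampling

In SortedSubsetSampling we have $p_1\le1$, and a query returns a set that contains each $i\in[n]$ independently with probability $p_i$.

The main theorem of Bringmann and Panagiotou [2] achieves the optimal expected query time $\mathcal O(1+\mu)$ after $\mathcal O(\log n)$ preprocessing, with a lower bound of $\Omega(\log n/\log\log n)$ on the sum of the two. Their journal version [3] closes this gap and gives a full trade-off. With $\mathcal O(\log_\beta n)$ preprocessing, where $2\le\beta<n$, it obtains a query time that is at most $\mathcal O(1+\beta\mu)$ and is optimal as a function of $n$, $\mu$ and $\beta$.

Hence the worst-case bounds cannot be lowered. We ask for the stronger property of *instance optimality* [7]: can one data structure match every other data structure on every input?

A *block* is a nonempty interval $J=[x,y]$ of $[n]$, and its *weight* is $w(J)=|J|\,p_x$. The weight of a family of blocks is the sum of their weights. For integers $k\ge1$ and $a\ge0$ let

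$$M_k(\mathbf p)=\min\{w(\mathcal B)\mid \mathcal B\text{ partitions }[n]\text{ into at most }k\text{ blocks}\},$$

$$Q_a(\mathbf p)=\min_{b\in\{1,2,\dots\}}\bigl(b+M_{a+b}(\mathbf p)\bigr).$$

We omit $\mathbf p$ when it is clear. Note that $np_1=M_1\ge M_2\ge\dots\ge M_n=\mu$. Our main result is the following.

**Theorem 1.** *For every integer $a\ge1$, SortedSubsetSampling can be solved in $\mathcal O(a)$ preprocessing time and $\mathcal O(Q_a(\mathbf p))$ expected query time.*

*This is optimal on every input. For every data structure, every $\mathbf p$ and every $a\ge0$, if the preprocessing reads at most $a$ entries of $\mathbf p$, then the expected query time on $\mathbf p$ is at least $Q_a(\mathbf p)/14$.*

The competing data structure may be designed for the particular input $\mathbf p$, provided it stays correct on the others. It may use unlimited computation and memory during preprocessing. The lower bound even holds if its samples are only within total variation distance $1/4$ of the correct distribution. All lower bounds are proved in the appendix.

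Since the data structures of [2, 3] are among the competitors, ours is asymptotically at least as fast as they are on every input. Corollary 1 below gives natural inputs on which the preprocessing bound improves exponentially or more.

### 1.2 Proportional Sampling

In SortedProportionalSampling the entries are nonnegative reals with $p_1>0$, and a query returns $i$ with probability $p_i/\mu$. The value $\mu$ is not given. Here [2] obtains $\mathcal O(1)$ expected query time after $\mathcal O(\log n)$ preprocessing. In [3] this is extended to the worst-case optimal trade-off of $\mathcal O(\beta)$ query time after $\mathcal O(\log_\beta n)$ preprocessing, for $2\le\beta=\mathcal O(\log n/\log\log n)$.

**Theorem 2.** *For every integer $a\ge1$, SortedProportionalSampling can be solved in $\mathcal O(a+\log\log n)$ preprocessing time and $\mathcal O(Q_a(\mathbf p/\mu))$ expected query time.*

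*For every data structure and every $\mathbf p$, if the preprocessing reads at most $a$ entries of $\mathbf p$, then the expected query time on $\mathbf p$ is at least $Q_a(\mathbf p/\mu)/14$.*

*Moreover, every data structure has an input with $Q_1(\mathbf p/\mu)\le2$ on which preprocessing and one query together take expected time $\Omega(\log\log n)$.*

**Corollary 1.** *Subset sampling in expected time $\mathcal O(1+\mu)$ is possible after $\mathcal O(\kappa)$ preprocessing, and proportional sampling in expected time $\mathcal O(1)$ after $\mathcal O(\kappa+\log\log n)$ preprocessing, where*

1. *$\kappa=\log n$ for all sorted inputs;*
2. *$\kappa=d$ if the nonzero entries lie in $d\ge1$ intervals of the form $(z/2,z]$;*
3. *$\kappa=\log\log n$ for power laws $p_i=\Theta(\alpha i^{-s})$ with $\alpha>0$ and fixed $s>0$, $s\ne1$;*
4. *$\kappa=\log^* n$ if $\mathbf p$ is log-concave, that is, $p_i^2\ge p_{i-1}p_{i+1}$ for $1<i<n$.*

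*For subset sampling, item 3 is tight on every such input with $\mu=\Theta(1)$, and item 4 is tight for $p_i=2^{-i}$.*

Item 1 is the bound of [2]. All four items use the same algorithms, which are told only the budget $a$.

Rejection from a staircase that dominates the input is classical [5], and the greedy steps of Section 2.1 are a discrete form of the equal-area rule of Ahrens [1]. Chewi et al. [4] determined the worst-case cost of deterministically building a rejection envelope for several classes of distributions. They obtain $\Theta(\log n)$ for monotone inputs, and $\Theta(\log\log n)$ for log-concave inputs and for inputs that are uniform on an unknown prefix. So the proportional case of item 4 is known, and our additive lower bound uses their hard inputs. Dynamic subset sampling with linear preprocessing is treated in [10].

Instance-wise guarantees that lose logarithmic factors are known for approximating a monotone function (Gaillard, Gerchinovitz and de Montbrun [9]) and a monotone sum (Ding et al. [6]). Like Lemma 1 below, [9] compares covers of small total area with covers whose individual pieces are small. Zhang [14] proved that cached rejection sampling is optimal on every input in a different model, where each weight lies in its own known interval. His lower bound raises the weights of a group of items and couples two executions. We use the same argument; raising unread entries also underlies the lower bound of [2].

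Our main new tool is Lemma 2. It finds a partition of weight $\mathcal O(M_k)$ in time $\mathcal O(k+\log\log n)$ without knowing $M_k$. It treats the task as a binary search with lies [13], using the backtracking walk of Feige et al. [8]. An additive bound of this kind is known for finding a maximum with unary predicates [11].

Section 2 constructs the partitions. Sections 3 and 4 prove the upper bounds of Theorems 1 and 2, and Section 5 treats some variants of the model.

## 2 Partitioning Sorted Probabilities

For $\delta>0$, call a block $J=[x,y]$

- *$\delta$-large* if $|J|\,p_x\ge\delta$, and
- *$\delta$-small* if $(|J|-1)\,p_x<\delta$.

A block can be both. Since $\mathbf p$ is sorted, every sub-block of a $\delta$-small block is $\delta$-small.

**Lemma 1.** *Let $k\ge1$ and $\delta>0$.*

*(a) A family of disjoint $\delta$-large blocks has at most $k+M_k/\delta$ members.*

*(b) A partition of $[n]$ into $\delta$-small blocks has weight at most $M_k+k\delta$.*

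*Proof.* Let $\mathcal A$ be a partition attaining $M_k$. For $i$ in a block $[c,c']$ of $\mathcal A$ put $\overline p_i=p_c$. Then $\overline p_i\ge p_i$ and $\sum_i\overline p_i=M_k$.

Call a block *crossed* if it contains the left endpoint of a block of $\mathcal A$. In a disjoint family at most $k$ blocks are crossed. An uncrossed block $J=[x,y]$ lies within one block of $\mathcal A$, so $w(J)\le\sum_{i\in J}\overline p_i$. Hence a disjoint family has at most $M_k/\delta$ uncrossed $\delta$-large members, which gives (a).

A crossed $\delta$-small block satisfies $w(J)<\delta+p_x\le\delta+\sum_{i\in J}\overline p_i$. Summing over all blocks of the partition gives (b). □

### 2.1 Special Case of a Known Threshold

A *$\delta$-step* on an interval $I=[x,y]$ reads $p_x$ and removes from $I$ its prefix of length $\min\{|I|,\lceil\delta/p_x\rceil\}$. If $p_x=0$, it removes all of $I$. The removed block is $\delta$-small. If part of $I$ remains, the removed block is also $\delta$-large.

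A *$\delta$-sweep* repeats $\delta$-steps until the interval is exhausted, in constant time per block. By Lemma 1, the $\delta$-sweep of $[n]$ produces a partition $\mathcal B$ with

$$|\mathcal B|\le k+M_k/\delta+1\quad\text{and}\quad w(\mathcal B)\le M_k+k\delta\qquad\text{for all }k\ge1.\tag{1}$$

For $\delta=M_k/k$ this gives $\mathcal O(k)$ blocks of total weight at most $2M_k$.

### 2.2 General Case

We do not know $M_k$. Checking one guess for $\delta$ by a sweep can cost $\Theta(k)$, so an ordinary binary search would lose a nonconstant factor. Instead, we check each guess in constant time on a single piece of the input. The answer may be wrong, but every wrong answer advances the construction of the partition, and this can happen only $\mathcal O(k)$ times.

**Lemma 2.** *Let integers $k,\lambda\ge1$ and a real $\delta_0>0$ be given, and write $\delta_t=2^t\delta_0$. In deterministic time $\mathcal O(k+\lambda)$ we can compute a partition of $[n]$ into $\mathcal O(k+\lambda)$ blocks with the following property. If $\tau$ is an integer with $0<\tau<2^\lambda$ and $\delta_\tau\ge M_k/k$, then all blocks are $\delta_\tau$-small.*

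*Proof.* We maintain a partition of $[n]$ into intervals called *groups*. Each group has a *label* $t\in\{0,\dots,2^\lambda\}\cup\{\infty\}$ and stores a subdivision of itself into at most two $\delta_t$-small blocks, where $\delta_\infty=\infty$. Initially $[n]$ is the only group, with label $\infty$ and a single block. Let $h$ denote the current largest label.

*Tests.* The procedure Test$(t)$ answers "down" at once if $h\le t$. Otherwise it takes a group $I$ with label $h$ and applies up to two $\delta_t$-steps to it. There are two cases.

- **Relabel.** The steps exhaust $I$. Then $I$ remains a group, receives label $t$, and stores the removed blocks. The answer is "down".
- **Split.** Part of $I$ remains. Each of the two removed blocks becomes a group with label $t$. The rest of $I$ becomes a group with label $h$, and stores its nonempty intersections with the blocks stored for $I$. The answer is "up".

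Both cases preserve the invariant, and $h$ never increases.

*The walk.* Consider the binary tree with root $[0,2^\lambda]$ in which a node $[l,r]$ has midpoint $m=(l+r)/2$ and, if $r-l\ge4$, the children $[l,m]$ and $[m,r]$. Its depth is $\lambda-1$. Every integer strictly between $0$ and $2^\lambda$ is the midpoint of exactly one node.

We start at the root and perform $R=\lambda+12k$ rounds. A round at $[l,r]$ runs Test$(l)$, Test$(m)$ and Test$(r)$, and then moves as follows.

- If Test$(l)$ said "down" or Test$(r)$ said "up", go to the parent.
- Otherwise go to $[l,m]$ if Test$(m)$ said "down", and to $[m,r]$ if it said "up".

If the destination does not exist, we stay. At the end we output all stored blocks. Each test adds at most two groups, so there are $\mathcal O(R)$ blocks.

*Correctness.* Fix $\tau$ as in the statement. It suffices to show that $h\le\tau$ at the end. Suppose not, so that $h>\tau$ throughout. Call an execution of Test$(t)$ a *lie* if

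- (i) $t\ge\tau$ and the answer is "up", or
- (ii) $t\le\tau$ and the answer is "down".

In particular, every execution of Test$(\tau)$ is a lie.

Let $S$ be the number of lies of type (i). To bound $S$, we keep a family $\mathcal F$ of disjoint $\delta_\tau$-large blocks, each of which is a union of groups. Initially $\mathcal F$ is empty. As groups are never merged, a union of groups remains one. A lie of type (i) splits a group $I$ and creates two $\delta_\tau$-large groups inside it. At most one member of $\mathcal F$ meets $I$. We delete that member, if it exists, and insert the two new groups. Thus $|\mathcal F|$ grows by at least one, and Lemma 1(a) gives

$$S\le k+M_k/\delta_\tau\le2k.$$

Next consider the number of groups with label greater than $\tau$. It starts at one and stays positive. It increases only at lies of type (i), each time by at most two. In a lie of type (ii) we have $t\le\tau<h$, so a group with label $h$ is relabeled and the number drops by one. Hence there are at most $2S$ lies of type (ii), and at most $6k$ lies in total.

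Let $v$ be the node with midpoint $\tau$. It lies in the subtree of $[l,r]$ exactly if $l<\tau<r$. In a round without a lie, none of $l,m,r$ equals $\tau$, and a test of $t$ says "up" exactly if $t<\tau$. If $l<\tau<r$, then $\tau\ne m$ implies that the node has children, and we move to the child whose subtree contains $v$. Otherwise $\tau<l$ or $\tau>r$, so the node is not the root, and we move to its parent. In both cases our distance to $v$ drops by one.

At most $6k$ rounds contain a lie, and each of them increases the distance by at most one. The final distance is therefore at most

$$(\lambda-1)+6k-(R-6k)=-1,$$

a contradiction.

*Running time.* A test takes constant time once a group with label $h$ is at hand. To find one, we keep a sorted doubly linked list of labels, initially $0,2^\lambda,\infty$. Each entry has a bucket holding the groups with that label.

Tree nodes are created on their first visit, and each keeps pointers to the entries of its endpoints and midpoint. On the first visit to $[l,r]$, the entries $l$ and $r$ are present. They are adjacent, because every integer between them is the midpoint of a node in the subtree of $[l,r]$, and no such node was visited before. So $m$ can be inserted in constant time.

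We also keep a pointer to the entry $h$. When its bucket becomes empty, the pointer moves down to the next nonempty bucket. It never moves up, and the list has $\mathcal O(R)$ entries. The total time is thus $\mathcal O(R)$. □

## 3 Subset Sampling

In this section we prove the upper bound of Theorem 1. We use the following result [2, Theorem 2]: for $K$ probabilities $q_1,\dots,q_K$ in arbitrary order, subset sampling is possible in expected time $\mathcal O(1+\sum_jq_j)$ after deterministic $\mathcal O(K)$ preprocessing.

The next lemma is the reduction of [2, Lemma 4], applied to an arbitrary partition.

**Lemma 3.** *Given a partition $\mathcal B$ of $[n]$ into blocks, SortedSubsetSampling can be solved in $\mathcal O(|\mathcal B|)$ preprocessing time and $\mathcal O(1+w(\mathcal B))$ expected query time.*

*Proof.* We make each index $i$ of each block $J=[x,y]$ a *candidate* independently with probability $p_x$, and keep a candidate $i$ with probability $p_i/p_x$. This gives the correct distribution, and the expected number of candidates is $w(\mathcal B)$.

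The block $J$ contains a candidate with probability $q_J=1-(1-p_x)^{|J|}\le w(J)$, independently of the other blocks. By the cited result, we can sample the set of these blocks within the claimed bounds.

Consider a sampled block. If $p_x=1$, all its indices are candidates. Otherwise $0<p_x<1$, and by inversion the first candidate is

$$x+\left\lfloor\frac{\ln(1-Uq_J)}{\ln(1-p_x)}\right\rfloor$$

for a uniform $U\in[0,1]$. Each further gap is $1+\lfloor\ln U'/\ln(1-p_x)\rfloor$ for a fresh uniform $U'$, until we leave the block. This takes constant time per candidate. □

*Proof (Theorem 1, upper bound).* For preprocessing, we apply Lemma 2 with

$$k=2a,\qquad\delta_0=\frac1{2k},\qquad\lambda=\lceil\log(\log k+3)\rceil.$$

If the resulting partition has weight at most $3k$, we keep it and preprocess it by Lemma 3. Otherwise we discard it. This takes time $\mathcal O(a)$.

A query uses the kept partition if there is one. Otherwise it computes the $1$-sweep of $[n]$ and runs both parts of Lemma 3 on the result.

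Write $Q=Q_a=b+M_{a+b}$ for an optimal $b$. We distinguish two cases.

Suppose that $Q\le a$. Then $b\le a$, so $M_k\le M_{a+b}\le Q\le k$. Put $M=\max\{1,M_k\}\le Q$, and let $\tau$ be the least integer with $\delta_\tau\ge M/k$. Then $\tau\ge1$ and $\delta_\tau<2M/k\le2$, which gives $\tau<\log k+2<2^\lambda$. By Lemmas 2 and 1(b), the partition has weight at most

$$M_k+k\delta_\tau\le3M\le3Q\le3k.$$

So it is kept, and a query takes expected time $\mathcal O(Q)$.

Suppose that $Q>a$. If the partition is kept, its weight is at most $3k<6Q$. If it is discarded, we apply (1) with $a+b$ in place of $k$. Both the size and the weight of the $1$-sweep are $\mathcal O(a+b+M_{a+b})=\mathcal O(Q)$. Either way, a query takes expected time $\mathcal O(Q)$. □

## 4 Proportional Sampling

We now prove the upper bound of Theorem 2. The scale of the input is unknown here, so Lemma 2 has to search a wider range. Throughout this section let $\lambda=\lceil\log(\log n+3)\rceil$.

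**Lemma 4.** *For every $k\ge1$, in deterministic time $\mathcal O(k+\lambda)$ we can build a table that supports independent constant-time* trials. *A trial succeeds with probability at least $\mu/(3M_k)$. Conditioned on success, it returns $i$ with probability $p_i/\mu$.*

*Proof.* Apply Lemma 2 with $\delta_0=p_1/(2k)$, and let $\tau$ be the least integer with $\delta_\tau\ge M_k/k$. Since $p_1\le M_k\le np_1$, we have $1\le\tau<\log n+2<2^\lambda$. Moreover, $\delta_\tau<2M_k/k$. By Lemmas 2 and 1(b), the resulting partition $\mathcal B$ has weight at most $3M_k$.

The alias method (see [5] or [2, Theorem 4]) samples proportionally to $K$ given weights in constant time after $\mathcal O(K)$ preprocessing. We apply it to the block weights. A trial draws a block $J=[x,y]$ with probability $w(J)/w(\mathcal B)$, draws $i\in J$ uniformly, and accepts $i$ with probability $p_i/p_x$. Thus it returns each $i$ with probability $p_i/w(\mathcal B)$, which proves both claims. □

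*Proof (Theorem 2, upper bound).* Let $k_j=2^j(2a+\lambda)$. The preprocessing builds the table for $k_0$.

A query runs in phases $j=0,1,\dots$ and stops at the first successful trial. Phase $j$ performs up to $k_j$ trials with the table for $k_j$. For $j\ge1$ it first builds this table in its own working memory. Every trial has the correct distribution conditioned on success, so the output is exact.

Building the table of phase $j\ge1$ takes time $\mathcal O(k_j)$, which we charge to the $k_j/2$ failed trials of the previous phase. It therefore suffices to count trials.

Write $Q_a(\mathbf p/\mu)=b+M_{a+b}/\mu$ for an optimal $b$. Phases with $k_j<a+b$ exist only if $b>a$, and together they contain fewer than $2(a+b)\le4b$ trials. Every later trial succeeds with probability at least $\mu/(3M_{a+b})$. The expected number of trials is thus at most

$$4b+3M_{a+b}/\mu\le4\,Q_a(\mathbf p/\mu).\qquad\square$$

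*Proof (Corollary 1, upper bounds).* Since $Q_a\le1+M_a$, it suffices to exhibit a partition into $\mathcal O(\kappa)$ blocks of total weight $\mathcal O(\mu)$. We may assume $p_1>0$.

1. Start a block at every power of two. As in [2], the weight is at most $\sum_ip_{\lceil i/2\rceil}\le2\mu$.

2. Use at most one block per interval of values, and one for the zeros. The weight is at most $2\mu$.

3. Let $r_j=2^{\gamma^j}$ for $j\ge0$, with a constant $\gamma>1$. This sequence exceeds $n$ after $\mathcal O(\log\log n)$ terms.

   For $s>1$ we have $\mu=\Theta(\alpha)$. Take $\gamma=(1+s)/2$, the block $\{1\}$, and the nonempty sets $[r_j,r_{j+1})\cap[n]$. The latter have weights $\mathcal O(\alpha r_j^{\gamma-s})$, which sum to $\mathcal O(\alpha)$ since $\gamma<s$.

   For $s<1$ we have $\mu=\Theta(\alpha n^{1-s})$. Take $\gamma=2/(1+s)$, the block $(n/2,n]\cap[n]$, and the nonempty sets $(n/r_{j+1},n/r_j]\cap[n]$. The first has weight $\mathcal O(\mu)$. The others have weights $\mathcal O(\mu r_j^{\gamma s-1})$, which sum to $\mathcal O(\mu)$ since $\gamma s<1$.

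4. Let $m$ be the number of entries greater than $p_1/2$, so that $\mu\ge mp_1/2$. Log-concavity gives $p_{1+jm}\le2^{-j}p_1$ whenever $1+jm\le n$. Put $j_0=8$ and $j_{i+1}=2^{j_i/2}$, and start blocks at $1$ and at all indices $1+j_im\le n$. There are $\mathcal O(\log^*n)$ blocks, of total weight at most $mp_1(8+\sum_i2^{-j_i/2})=\mathcal O(\mu)$. □

## 5 Relaxations

We close with three variants of the model for subset sampling.

**No Preprocessing.** The skipping algorithm of Miller and Hagberg [12], a discrete form of dynamic thinning [5], scans the input from left to right with constant memory. Let $u$ be the last value read, initially $1$. Using geometric skips, it reads each next entry $p_i$ with probability $u$. On reading $p_i$, it outputs $i$ with probability $p_i/u$ and sets $u=p_i$.

This algorithm is instance optimal for a single sample. Indeed, let $J=[x,y]$ be a block of the $1$-sweep. After the first read in $J$ we have $u\le p_x$, so the expected number of reads in $J$ is at most $1+(|J|-1)p_x<2$. By (1), the expected running time is $\mathcal O(\min_k(k+M_k))=\mathcal O(Q_0)$. This matches the lower bound of Theorem 1 for $a=0$.

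**Unknown Budget.** If we may rebuild the data structure between queries, then $a$ need not be chosen in advance. For every $m\ge1$, the first $m$ samples can be generated in total expected time $\mathcal O(\min_{a\ge1}(a+mQ_a))$.

Assign to each query a *charge*: one plus the weight of the partition it uses, plus the number of blocks if it performs a sweep. The charge is determined by $\mathbf p$ and the current budget $a$. By Section 3 it is $\mathcal O(Q_a)$, and it bounds the expected query time up to a constant factor.

Start with $a=1$. Whenever the total charge $Z$ is at least $2a$ after a query, set $a=\lfloor Z\rfloor$ and preprocess again. This schedule is deterministic, so the samples are independent. All preprocessing together costs $\mathcal O(Z)$.

Now fix any $a^*\ge1$. Before the last query with budget below $a^*$ we have $Z<2a^*$. That query has charge $\mathcal O(Q_0)=\mathcal O(a^*+Q_{a^*})$, and every later one has charge $\mathcal O(Q_{a^*})$. The claim follows.

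**Several Sorted Runs.** Suppose that the input consists of $r$ sorted runs with known boundaries. Allow only blocks that lie within a run, and put $M_k=\infty$ for $k<r$. Then Theorem 1 holds with a different absolute constant.

For the upper bound, we sweep each run separately, which replaces the additive $1$ in (1) by $r\le k$. The preprocessing stores nothing if $r>2a$, in which case $Q_a>a$. Otherwise Lemma 2 starts with one group per run. This allows at most $r$ more lies of type (ii), so $2r$ more rounds suffice. The rest of the proof is unchanged. The modification of the lower bound is given in the appendix.

## Appendix

We prove the lower bounds for data structures whose samples are within total variation distance $1/4$ of the correct distribution.

*Proof (Theorems 1 and 2, lower bound on every input).* Put $u=1$ for subset sampling and $u=\mu$ for proportional sampling, so that $p_1\le u$. Fix a run of the preprocessing on $\mathbf p$ that reads a set $C$ of at most $a$ positions and produces $D$. Let $q\ge1$ be the expected time of a query on $(\mathbf p,D)$. We show that $Q_a(\mathbf p/u)\le14q$.

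Cut $[n]$ in front of every position in $C$, and apply a $u$-sweep to each of the at most $a+1$ segments. This gives a partition $\mathcal B$ in which every position of $C$ is a left endpoint. All blocks have weight less than $u+p_1\le2u$, and all but at most $a+1$ of them have weight at least $u$.

We collect the blocks into disjoint *bundles* of weight in $[u,2u)$. Each $u$-large block forms a bundle by itself. The other blocks are bundled greedily until their remaining weight is less than $u$. If there are $g$ bundles, then $|\mathcal B|\le a+1+g$ and $w(\mathcal B)\le(2g+1)u$. Choosing $b=g+1$ gives

$$Q_a(\mathbf p/u)\le3g+2.\tag{2}$$

Fix a bundle, and let $U\subseteq[n]$ be the union of its blocks. Define $\mathbf p'$ by setting $p'_i=p_x$ for every $i$ in a block $[x,y]$ of the bundle, and $p'_i=p_i$ outside $U$. Then $\mathbf p'$ is sorted and has $p'_1=p_1$, so it is a valid input.

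The two inputs agree at all left endpoints, and hence on $C$. With the same random choices, the preprocessing therefore produces $D$ on $\mathbf p'$ as well. Only finitely many inputs $\mathbf p'$ can arise from $\mathbf p$ in this way. So for almost every run, the query on $(\mathbf p',D)$ must be correct.

We have $\sum_{i\in U}p'_i\ge u$. An exact subset sample from $\mathbf p'$ thus meets $U$ with probability at least $1-e^{-1}>1/2$. An exact proportional sample lies in $U$ with probability at least $1/2$, because the mass outside $U$ is at most $\mu=u$. In both cases the query on $(\mathbf p',D)$ outputs an index of $U$ with probability at least $1/4$.

Say that a query *touches* $U$ if it reads or outputs a position of $U$. With the same random choices, the queries on $(\mathbf p,D)$ and $(\mathbf p',D)$ behave identically up to the first touch. Hence the query on $(\mathbf p,D)$ touches $U$ with probability at least $1/4$.

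The bundles are disjoint, so $q\ge g/4$. By (2),

$$Q_a(\mathbf p/u)\le12q+2\le14q.\qquad\square$$

For subset sampling on several sorted runs, let $z$ be the number of runs whose first position is not in $C$. Raising the entry at such a position to $1$ gives a valid input. By the same coupling, the position is touched with probability at least $3/4$, so $z\le4q/3$. Now cut in front of these positions as well. The proof above then gives $Q_a\le z+3g+2=\mathcal O(q)$.

*Proof (Theorem 2, additive term).* Let $L=\lfloor\log_4n\rfloor$. For $0\le j\le L$, let $\mathbf p^{(j)}$ consist of $4^j$ ones followed by zeros. Each of these inputs has $M_2=\mu$, and so $Q_1(\mathbf p^{(j)}/\mu)\le2$.

Suppose that on each of them, preprocessing and one query together read at most $T$ entries in expectation. An exact sample $i$ from $\mathbf p^{(j)}$ satisfies $\lceil\log_4i\rceil=j$ with probability at least $3/4$. So the output of the query identifies $j$ with probability at least $1/2$. By Markov's inequality, it does so within $4T$ reads with probability at least $1/4$.

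By averaging, some fixed choice of the randomness identifies at least $(L+1)/4$ values of $j$ within $4T$ reads. Every read returns $0$ or $1$, so at most $2^{4T}$ different outputs are possible within $4T$ reads. Thus $2^{4T}\ge(L+1)/4$, and $T=\Omega(\log\log n)$. □

*Proof (Corollary 1, tightness).* Let $\mu=\Theta(1)$, and suppose that $a$ reads in the preprocessing allow expected query time $\mathcal O(1)$. Theorem 1 gives $Q_a=\mathcal O(1)$. So there is a partition into $a+\mathcal O(1)$ blocks of total weight $\mathcal O(1)$, and each of its blocks $[x,x'-1]$ satisfies $x'\le x+\mathcal O(1/p_x)$.

For a power law with $s>1$, this gives $\ln x'\le s\ln x+\mathcal O(1)$. For $s<1$ it gives $x'=\mathcal O(x^sn^{1-s})$, that is, $\ln(n/x')\ge s\ln(n/x)-\mathcal O(1)$. In both cases, getting from $1$ to $n+1$ takes $\Omega(\log\log n)$ blocks. For $p_i=2^{-i}$ we have $x'=\mathcal O(2^x)$, so it takes $\Omega(\log^*n)$ blocks. □
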